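\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}

\title{Softmax Gradient Descent Ascent Can Cycle Despite Regularization and Optimism, but Converges in Regularized Self-Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent ascent (GDA) solves hidden strictly convex-concave games, from safe initializations, when every output has its own parameters. Softmax violates this hypothesis. We show that the conclusion fails as well, and that the standard remedies for cycling do not restore it. There are Rock-Paper-Scissors games, arbitrarily close to the fair one, in which two players with tabular softmax strategies keep a constant duality gap forever, from an open set of initializations. This holds for every small enough entropy regularization $\tau\ge0$ and every ratio of learning rates up to $e^{c/\tau}$. It holds for the flow and for simultaneous, alternating, extragradient and optimistic updates with step sizes at most $1$. For the flow, a ratio of $e^{C/\tau}$ gives global convergence, so these games require a timescale separation of $e^{\Theta(1/\tau)}$.

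The cause is that each softmax player runs on a clock slowed down by its own partition function, and the two clocks disagree. In self-play they agree. We prove that in every entropy-regularized symmetric zero-sum matrix game, tabular softmax policy gradient in self-play converges from every initialization with an explicit constant step size, and that REINFORCE with Robbins--Monro step sizes converges almost surely. In entropy-regularized matrix games without symmetry, exact-gradient GDA converges once the learning rates are small and proportional to the partition functions.
\end{abstract}

\section{Introduction}

When a convex-concave game is played directly on strategies, there are several cures for the cycling of gradient dynamics. One can average the iterates, regularize the payoffs, or use extragradient or optimistic steps \cite{Kor76,Pop80,WLZL21}. In applications, however, the players control parameters rather than strategies. Flokas, Vlatakis-Gkaragkounis and Piliouras \cite{FVP21} showed that regularization survives this change if different outputs depend on disjoint sets of parameters. Continuous-time GDA then converges from safe initializations whenever the hidden game is strictly convex-concave, however weakly. Later work treats coupled outputs by preconditioning \cite{MSGP22,SVMP23}, or by wide networks with separated step sizes \cite{PV25}.

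The most common coupled map is softmax, and GDA on softmax logits is vanilla policy gradient. A single tabular learner converges, though possibly slowly \cite{MXSS20}. Much less is known for two learners, even in matrix games. Global guarantees with equal step sizes concern multiplicative, natural-gradient updates \cite{CWC21}. For the vanilla method at a fixed regularization, Zeng, Doan and Romberg \cite{ZDR22} use separated step sizes and a small initial gap. Hennes et al.\ \cite{Hen20} observed poor behavior in biased Rock-Paper-Scissors experimentally. Mourrat \cite{Mou26} constructed a function showing that Polyak--\L{}ojasiewicz inequalities alone do not force GDA to converge. This leaves open the following question.

\begin{center}
\textbf{Does regularized GDA solve zero-sum matrix games when the strategies are softmax outputs?}
\end{center}

\textbf{Our class of games.} We place a softmax layer on top of the architectures of \cite{FVP21}. The main case is the tabular one, in which the parameters are the logits and the hidden game is a matrix game with entropy regularization $\tau\ge0$.

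\textbf{Our solution concept.} As in \cite{FVP21}, the target is a von Neumann solution, that is, a saddle point of the hidden game.

\textbf{Our results.} The answer is no for independent players and yes for self-play in symmetric games.

\textit{Two clocks.} A softmax player satisfies the Lyapunov identity of the separable theory, with its learning rate divided by its partition function (Lemma \ref{lem:clock}). For one learner this is a harmless change of time. Two learners have different partition functions, and their interaction terms no longer cancel.

\textit{Non-convergence.} Theorem \ref{th:main} shows that this mismatch can sustain cycles in nearly fair Rock-Paper-Scissors. From an open set of initial logits, the duality gap never drops below a constant. This persists under all small enough regularization, under alternation, extragradient and optimism with step sizes at most $1$, and under learning rate ratios up to $e^{c/\tau}$. When $\tau=0$ every ratio fails, and the time averages do not converge either. For the flow, the exponential dependence on $1/\tau$ is tight (Corollary \ref{cor:ratio}).

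\textit{Convergence.} If the learning rates are proportional to the partition functions, the flow converges from safe initializations in every strictly convex, strictly concave game with a fully mixed solution (Theorem \ref{th:flow}). Self-play meets this condition with no change to the algorithm. For tabular players in entropy-regularized matrix games, we obtain geometric convergence in discrete time from every initialization (Theorem \ref{th:discrete}). In self-play we also obtain almost sure convergence from sampled payoffs (Theorem \ref{th:reinforce}).

\textit{Earlier ideas.} Our Lyapunov function is that of \cite{FVP21}, applied to unnormalized weights. Azulay et al.\ \cite{Azu21} used a change of time to turn other gradient flows into mirror flows. In the tabular case our potential is a monotone function of the logarithmic divergence of Pal and Wong \cite{PW20}, whose gradient flows are time-changed mirror flows \cite{KWR24}. These works concern a single learner. Piecewise linear spirals in games go back to Shapley \cite{Sha64}, and Gaunersdorfer and Hofbauer \cite{GH95} linked them to boundary cycles and divergent averages. Their divergent examples are not zero-sum.

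\textbf{Organization.} Section \ref{sec:prelim} sets up the model. Section \ref{sec:results} states the theorems, Section \ref{sec:apps} gives two applications, and Section \ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm. For probability vectors,
\[
\Ent(x)=-\sum_i x_i\log x_i,\qquad J(x,p)=\KL(x\|p)+\KL(p\|x)=\sum_i(x_i-p_i)\log\frac{x_i}{p_i}.
\]
Distances between strategies are measured in $\ell_1$. A vertex is a pure strategy.

\subsection{Hidden Games with a Softmax Layer}
The players have $n,m\ge2$ actions. Given $C^2$ functions $f_i(\theta_i)$ and $g_j(\phi_j)$ of disjoint parameter vectors, their strategies are
\[
x_i=\frac{e^{f_i(\theta_i)}}{Z_1},\qquad y_j=\frac{e^{g_j(\phi_j)}}{Z_2},\qquad Z_1=\sum_i e^{f_i(\theta_i)},\qquad Z_2=\sum_j e^{g_j(\phi_j)}.
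\]
The players are \emph{tabular} if $f_i(\theta_i)=\theta_i$ and $g_j(\phi_j)=\phi_j$. The objective is $\ell(\theta,\phi)=L(x,y)$, where $L$ is $C^2$ on fully mixed strategies. Our main example is
\[
L_\tau(x,y)=x^\top Ay-\tau\Ent(x)+\tau\Ent(y).
\]
For $\tau>0$ it has a unique saddle point $(p,q)$, with $p\propto e^{-Aq/\tau}$ and $q\propto e^{A^\top p/\tau}$. The duality gap of the matrix game is $\gap(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i$.

Put $\omega=(\theta,\phi)$ and $W=(-\eta_1\nabla_\theta\ell,\ \eta_2\nabla_\phi\ell)$. The \emph{flow} is $\dot\omega=W(\omega)$. We also consider four \emph{discrete methods}. Three have the form $\omega^{t+1}=\omega^t+W(\hat\omega^t)$, with the following evaluation points:
\begin{itemize}
\item simultaneous GDA: $\hat\omega^t=\omega^t$;
\item extragradient: $\hat\omega^t=\omega^t+W(\omega^t)$;
\item optimistic GDA: $\hat\omega^t=\omega^t+W(\hat\omega^{t-1})$, with $\hat\omega^0=\omega^0$.
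\end{itemize}
The fourth is alternating GDA, in which the first player evaluates its gradient at $(\theta^t,\phi^t)$ and the second at $(\theta^{t+1},\phi^t)$.

The game is \emph{symmetric} if $L(x,y)=-L(y,x)$. \emph{Self-play} means running the flow or simultaneous GDA in a symmetric game, with identical architectures, initializations and learning rates. Then $\theta=\phi$ at all times, so one model is trained against its current copy.

\subsection{Reparametrization}
Let $u=\nabla_xL$, and let $d_i=u_i-\ip{x}{u}$ be the excess loss of action $i$. Define $d'$ in the same way from $y$ and $-\nabla_yL$. Then
\begin{equation}\label{eq:grad}
\nabla_{\theta_i}\ell=x_id_i\,\nabla f_i,\qquad -\nabla_{\phi_j}\ell=y_jd'_j\,\nabla g_j,\qquad \sum_i x_id_i=\sum_j y_jd'_j=0.
\end{equation}
In particular, tabular players conserve $\sum_i\theta_i$ and $\sum_j\phi_j$ under all of the above dynamics.

Let $\gamma_i$ be the gradient ascent curve of $f_i$ with $\gamma_i(0)=\theta_i(0)$. Under the flow, $\theta_i(t)=\gamma_i(s_i(t))$ with $\dot s_i=-\eta_1x_id_i$ \cite[Lemma 1]{FVP21}.

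\begin{definition}
The initialization $\theta(0)$ is \emph{safe} for a strategy $p$ if each $\gamma_i$ is nonconstant and defined on all of $\R$, and some point $(\gamma_1(s_1^*),\dots,\gamma_n(s_n^*))$ has output $p$. The definition for $\phi(0)$ is the same.
\end{definition}

For tabular players, every initialization is safe for every fully mixed strategy.

\begin{lemma}\label{lem:clock}
If $\theta(0)$ is safe for $p$, there is a $C^1$ function $H_1(s)\ge0$ with compact sublevel sets such that, under the flow,
\[
\dot H_1=-\frac{\eta_1}{Z_1}\ip{x-p}{\nabla_xL}.
\]
Likewise, if $\phi(0)$ is safe for $q$, there is such a function with $\dot H_2=\frac{\eta_2}{Z_2}\ip{y-q}{\nabla_yL}$. The learning rates may depend on the state.
\end{lemma}

We call $\eta_k/Z_k$ the speed of player $k$'s clock.

\section{Learning in Hidden Softmax Games}\label{sec:results}

\subsection{Independent players}
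For a positive probability vector $a=(a_0,a_1,a_2)$, let
\[
A(a)=\begin{pmatrix}0&a_2&-a_1\\-a_2&0&a_0\\a_1&-a_0&0\end{pmatrix}.
\]
Up to scaling, $\pm A(a)$ are the two Rock-Paper-Scissors games whose unique solution is $(a,a)$. The fair game has $\bar a=(\frac13,\frac13,\frac13)$.

\begin{theorem}\label{th:main}
For almost every $a$ in a neighborhood of $\bar a$, at least one of the matrices $A=\pm A(a)$ admits a constant $\eps_0>0$ with the following property. Let the players be tabular, and let $L=L_\tau+B$ with $B$ smooth. Suppose that
\begin{equation}\label{eq:admissible}
0\le\tau\le\eps_0,\qquad \|\nabla B\|_\infty\le\eps_0,\qquad \eta_1,\eta_2\in(0,1],\qquad \tau\,|\log(\eta_1/\eta_2)|\le\eps_0 .
\end{equation}
Then, for the flow and for each of the four discrete methods, there is a nonempty open set of initializations from which:
\begin{enumerate}
\item[(a)] $\gap(x,y)\ge1/4$ at all times, including at all evaluation points, and neither player's strategy converges;
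\item[(b)] if $\tau=0$, neither player's time-averaged strategy converges.
\end{enumerate}
When $\eta_1=\eta_2$, one open set serves for all admissible $\tau$, $B$, step sizes and methods.
\end{theorem}

The term $B$ covers all nearby payoff matrices, as well as the regularizer $\frac\lambda2(\|x\|^2-\|y\|^2)$ of \cite{FVP21} for small $\lambda$. No such example exists with two actions per player and $\tau>0$. Softmax is then a sigmoid of the logit difference, and the flow converges by \cite{FVP21}.

The trajectories in the theorem stay near the boundary, where the players take turns switching to a best response. After rescaling, three consecutive switches are described by an explicit homogeneous map of $\R^3$, which has an invariant ray. For almost every $a$, the map expands this ray in one of the two games. A volume identity then forces the ray to attract nearby directions. Entropy stops the expansion only when some probabilities are as small as $e^{-c/\tau}$, and the ray is still attracting at that point.

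\subsection{Convergence via timescale separation}
The last condition in \eqref{eq:admissible} is sharp up to the constant.

\begin{theorem}\label{th:ratio}
Let the players be tabular and $L=L_\tau$, with $A\in[-1,1]^{n\times m}$ and $\tau>0$. If $\eta_2/\eta_1\ge4m^2\tau^{-2}e^{6m/\tau}$, then under the flow the strategies converge to $(p,q)$ from every initialization.
\end{theorem}

Theorems \ref{th:main} and \ref{th:ratio} together give the following.

\begin{corollary}\label{cor:ratio}
Fix a matrix from Theorem \ref{th:main}. Let $r(\tau)$ be the infimum of those $r$ for which the tabular flow on $L_\tau$ converges from every initialization whenever $\eta_2/\eta_1\ge r$. For $0<\tau\le\eps_0$,
\[
e^{\eps_0/\tau}\le r(\tau)\le36\,\tau^{-2}e^{18/\tau}.
\]
\end{corollary}

\subsection{Convergence via synchronization}
Lemma \ref{lem:clock} suggests a cheaper remedy, which is to make the two clocks agree.

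\begin{theorem}\label{th:flow}
Let $L$ be strictly convex in $x$ and strictly concave in $y$, with a fully mixed saddle point $(p,q)$ for which the initialization is safe. Let $\eta_k=\lambda Z_k$ for $k=1,2$, where $\lambda$ is a positive locally Lipschitz function of the parameters. Then $(x,y)\to(p,q)$ under the flow. In particular, this holds in self-play with a constant learning rate.
\end{theorem}

For tabular players the argument survives discretization, with a step size that does not depend on the initialization.

\begin{theorem}\label{th:discrete}
Let the players be tabular and $L=L_\tau$, with $A\in[-1,1]^{n\times m}$ and $\tau>0$. Put $M=\max\{1,\tau\log(n+m)\}$, and let $0<\eta\le\tau/(48M^2)$. Run simultaneous GDA with
\[
\eta_k=\eta\,\frac{Z_k}{\max\{Z_1,Z_2\}}.
\]
From every initialization, $(x^t,y^t)\to(p,q)$ geometrically, at a rate that may depend on the initialization. In self-play, this is vanilla policy gradient with the constant step size $\eta$.
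\end{theorem}

It also survives sampling. The next update is REINFORCE \cite{Wil92} with an entropy bonus. It uses no projection and no forced exploration.

\begin{theorem}\label{th:reinforce}
Let $A=-A^\top$ and $\tau>0$, and let $x^t$ be the softmax of $\theta^t$. At step $t$, draw actions $i,j$ independently from $x^t$. Observe a uniformly bounded loss $R_t$ whose conditional mean is $A_{ij}$, possibly plus a baseline that does not depend on $i$. Set
\[
\theta^{t+1}=\theta^t-\eta_t\,(R_t+\tau\log x^t_i)\,(\mathbf e_i-x^t),
\]
where $\mathbf e_i$ is the $i$th basis vector. If the deterministic steps $\eta_t>0$ satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then from every initialization $x^t$ converges almost surely to the equilibrium strategy of $L_\tau$.
\end{theorem}

\section{Applications}\label{sec:apps}

\textbf{Learning from preferences.} Nash learning from human feedback \cite{Mun24} seeks the equilibrium of the symmetric game $A_{ij}=\Pr(j\succ i)-\frac12$, regularized by $\tau\KL(\cdot\|\rho)$ for a fully mixed reference policy $\rho$. Tiapkin et al.\ \cite{Tia25} analyze parametrized self-play under additional conditions and stabilize it with a proximal outer loop. The reference policy amounts to replacing $A_{ij}$ by the antisymmetric matrix $A_{ij}-\tau\log\rho_i+\tau\log\rho_j$. Theorem \ref{th:reinforce} therefore shows that a tabular softmax policy needs no outer loop, for any $\tau>0$, even with binary comparisons. By Theorem \ref{th:main}, two copies trained from different initial policies can cycle even with exact gradients.

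\textbf{GANs.} To fit the GAN of \cite{Goo14} into a separable model, \cite{FVP21} use a sigmoid generator and a Lagrange multiplier. Lemma \ref{lem:clock} handles a softmax generator directly.

\begin{corollary}\label{cor:gan}
Let $p$ be a fully mixed distribution on a finite set, and let
\[
L(x,D)=\sum_ip_i\log D_i+\sum_ix_i\log(1-D_i).
\]
Take a tabular softmax generator and $D_i=(1+e^{-\phi_i})^{-1}$. Under the flow with $\eta_1=Z_1$ and $\eta_2=1$, we have $(x,D)\to(p,\frac12\mathbf 1)$ from every initialization.
\end{corollary}

\section{Discussion}\label{sec:discussion}

A softmax layer changes the separable theory by one scalar per player. In the games of Theorem \ref{th:main}, that scalar defeats small regularization, optimism and any subexponential timescale separation. Self-play cancels it.

The theorems have limits. The non-convergent initializations lie near the boundary of the strategy space and depend on the ratio of learning rates. We prove no failure from the uniform initialization. The constant $\eps_0$ is not explicit and may be very small, and the proof does not say which of $\pm A(a)$ fails. The geometric rate in Theorem \ref{th:discrete} may be slow. Adaptive optimizers, and networks whose logits share parameters, are not covered.

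\appendix

\section{Background}

\begin{fact}[LaSalle, {\cite[Theorem 4.4]{Kha02}}]
Let a trajectory of a locally Lipschitz autonomous system lie in a compact forward invariant set on which a $C^1$ function $H$ has $\dot H\le0$. Then it approaches the largest invariant subset of that set on which $\dot H=0$.
\end{fact}

\begin{fact}[Robbins--Siegmund \cite{RS71}]
Let $V_t,b_t\ge0$ be adapted, and let $c_t\ge0$ be summable constants. If $\E_tV_{t+1}\le(1+c_t)V_t-b_t$, then almost surely $V_t$ converges and $\sum b_t<\infty$.
\end{fact}

\begin{fact}[Resultant, {\cite[Chapter 3]{CLO05}}]
There is a polynomial in the coefficients of three cubic forms in three variables that vanishes exactly when the forms have a common nonzero complex root.
\end{fact}

We also use Pinsker's inequality, in the form $\|x-p\|_1^2\le J(x,p)$, and the logarithmic mean inequality $st\log^2(s/t)\le(s-t)^2$ for $s,t>0$.

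\section{Reparametrization}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
Let $Z^*$ be the partition function at $s^*$, and set
\[
H_1(s)=\sum_i\int_{s_i^*}^{s_i}\Big(\frac1{Z^*}-p_i\,e^{-f_i(\gamma_i(r))}\Big)\,dr .
\]
Each integrand is strictly increasing and vanishes at $s_i^*$. Hence $H_1$ is nonnegative and has compact sublevel sets. Using $e^{-f_i}=1/(Z_1x_i)$ and \eqref{eq:grad},
\[
\dot H_1=-\frac{\eta_1}{Z^*}\sum_ix_id_i+\frac{\eta_1}{Z_1}\sum_ip_id_i=-\frac{\eta_1}{Z_1}\ip{x-p}{u}.
\]
The second player is treated in the same way.
\end{proof}

\section{Independent Players}

\begin{tcolorbox}
We first choose coordinates that remove the learning rates from the equations. We then study the limit system near the boundary (Lemma \ref{lem:ray}) and show that all five dynamics follow it (Lemma \ref{lem:track}). Finally we build an open set to which trajectories keep returning.
\end{tcolorbox}

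Throughout, $A=A(a)$, indices are taken modulo $3$, and $\eps_0\le1$. Since $A^\top=-A$, either player loses $A_{ij}$ by playing $i$ against $j$. Every statement about one player therefore has a twin for the other. Exchanging actions $0$ and $1$ turns $-A(a)$ into $A(a')$, where $a'=(a_1,a_0,a_2)$.

\subsection{Coordinates}
The entries of $Ay+\nabla_xB$ lie in $[-2,2]$. Since $x_i(1-x_i)\le-x_i\log x_i\le\Ent(x)$,
\begin{equation}\label{eq:stepbound}
|x_id_i|\le4x_i(1-x_i)+|x_i\log x_i+x_i\Ent(x)|\le5\Ent(x)<6 .
\end{equation}
Thus a step moves each logit by less than $6$. In all four discrete methods, a player's evaluation logits differ from its current logits by at most one gradient step. That gradient is computed at logits within $12$ of the current ones. By \eqref{eq:stepbound}, the difference is less than $6$, and it tends to zero uniformly as the player's strategy tends to a vertex.

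Shifting logits by a constant does not affect the strategies, so assume $\sum\theta_i=\sum\phi_j=0$. Put
\[
X_i=\eta_1^{-1/3}e^{-\theta_i},\qquad Y_j=\eta_2^{-1/3}e^{-\phi_j},\qquad Q(X)=X_0X_1+X_1X_2+X_2X_0 .
\]
Then
\begin{equation}\label{eq:coords}
X_0X_1X_2=\frac1{\eta_1},\qquad x_i=\frac1{\eta_1X_iQ(X)} .
\end{equation}
The flow becomes $\dot X_i=d_i/Q(X)$. For a discrete method, let hats denote values at the evaluation point. Then
\begin{equation}\label{eq:step}
X_i^{t+1}-X_i^t=X_i^t\big(e^{\eta_1\hat x_i\hat d_i}-1\big)=m_i\,\frac{\hat d_i}{Q(X^t)} .
\end{equation}
Here $m_i=(\hat x_i/x_i)(e^h-1)/h$ with $h=\eta_1\hat x_i\hat d_i$, where the last quotient is $1$ at $h=0$. By the previous paragraph, $e^{-18}\le m_i\le e^{18}$, and $m_i\to1$ uniformly as $x$ tends to a vertex.

\subsection{The limit system}
In the limit system, $X$ and $Y$ are nonnegative vectors, each with a zero coordinate. A player plays the action whose coordinate vanishes. If $X_i$ and $Y_j$ are the only zeros, then
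\begin{equation}\label{eq:limit}
\dot X_l=\frac{A_{lj}-A_{ij}-\kappa}{Q(X)}\quad(l\ne i),\qquad
\dot Y_l=\frac{A_{li}-A_{ji}-\kappa}{Q(Y)}\quad(l\ne j).
\end{equation}
The small parameter $\kappa$ will record the effect of entropy. When a second coordinate of a player reaches zero, that player switches to the corresponding action.

In \emph{stage} $k$, the \emph{winner} plays $k$ and the \emph{loser} plays $k+2$. At the start of the stage, their coordinates in the order $(k,k+1,k+2)$ are
\[
(0,0,z_1)\quad\text{and}\quad(z_2,z_3,0).
\]
The winner moves in the direction $(0,v_1,v_2)$ and the loser in the direction $(-w_1,-w_2,0)$, where
\[
v_1=1-a_{k+2}-\kappa,\qquad v_2=a_{k+1}-\kappa,\qquad w_1=a_{k+1}+\kappa,\qquad w_2=1-a_k+\kappa .
\]
The stage ends when the loser switches to $k+1$ and becomes the winner of stage $k+1$. Suppose the winner and the loser have then moved by $\alpha$ and $\beta$ times their direction vectors. The data of the next stage are $z'=\Phi_k(z)$, where
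\begin{equation}\label{eq:stage}
\beta=z_3/w_2,\qquad z_1'=z_2-w_1\beta,\qquad z_2'=v_1\alpha,\qquad z_3'=z_1+v_2\alpha .
\end{equation}
The duration of the stage is the integral of $Q$ along either player's segment. Equating the two integrals and multiplying by $6$ determines $\alpha>0$:
\begin{equation}\label{eq:time}
v_1\alpha^2(3z_1+2v_2\alpha)=w_2\beta^2(3z_1'+2w_1\beta).
\end{equation}
This description is valid for $(a,\kappa)$ near $(\bar a,0)$ and $z$ near the ray through $\bar z=(1,2,2)$, where $z_1'>0$.

The map $\Phi=\Phi_2\circ\Phi_1\circ\Phi_0$ is analytic and homogeneous of degree one. It returns to stage $0$ with the roles of the players exchanged. We call $S(z)=\Phi(z)/\Phi(z)_1$, acting on the plane $z_1=1$, the \emph{shape map}.

\begin{lemma}\label{lem:ray}
For $(a,\kappa)$ near $(\bar a,0)$, the shape map has a unique fixed point $z(a,\kappa)$ near $\bar z$. This point and the multiplier $\mu(a,\kappa)$ defined by $\Phi(z)=\mu z$ are analytic in $(a,\kappa)$. Moreover:
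\begin{enumerate}
\item[(a)] The derivative of $S$ at the fixed point has non-real eigenvalues, of squared modulus
\[
\mu^{-5}\prod_{k=0}^2\frac{1-a_k-\kappa}{1-a_k+\kappa}.
\]
\item[(b)] $\mu(\bar a,0)=1$ and $\partial_\kappa\mu(\bar a,0)<0$.
\item[(c)] $\mu(a',0)=1/\mu(a,0)$.
\item[(d)] $\mu(a,0)\ne1$ for almost every $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The fair game.} Multiplying $v$ and $w$ by a common factor does not change $\Phi_k$. At $a=\bar a$ we may therefore take $v=(2-3\kappa,1-3\kappa)$ and $w=(1+3\kappa,2+3\kappa)$. At $\kappa=0$ and $z=\bar z$ we have $\alpha=\beta=1$ and $\Phi_k(\bar z)=\bar z$. The differentials of \eqref{eq:stage} and \eqref{eq:time} at this point satisfy
\begin{gather*}
d\beta=\tfrac12dz_3-\tfrac32d\kappa,\qquad dz_1'=dz_2-d\beta-3\,d\kappa,\\
6\,dz_1+24\,d\alpha-27\,d\kappa=6\,dz_1'+24\,d\beta+27\,d\kappa .
\end{gather*}
Hence
\[
D\Phi_k=\begin{pmatrix}0&1&-1/2\\-1/2&1/2&3/4\\3/4&1/4&3/8\end{pmatrix},\qquad
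\partial_\kappa\Phi_k=-3\begin{pmatrix}1/2\\3/4\\7/8\end{pmatrix}.
\]
This matrix fixes $\bar z$ and has trace $7/8$ and determinant $1$. Its other eigenvalues are therefore $e^{\pm i\psi}$ with $\cos\psi=-1/16$. The eigenvalues of $DS$ are $e^{\pm3i\psi}$, which are not real because $\sin3\psi=\sin\psi\,(4\cos^2\psi-1)\ne0$. The implicit function theorem gives $z(a,\kappa)$, and the eigenvalues stay non-real nearby.

\emph{(a)} Factor $\Phi_k$ as
\[
z\mapsto(z_1,z_1',\beta)\mapsto(z_1,z_1',\alpha)\mapsto z' .
\]
The left side of \eqref{eq:time} has $\alpha$-derivative $6z_2'z_3'$. The right side, at fixed $z_1'$, has $\beta$-derivative $6z_2z_3$. Multiplying the three Jacobians gives
\[
|\det D\Phi_k|=\frac1{w_2}\cdot\frac{z_2z_3}{z_2'z_3'}\cdot v_1 .
\]
Over three stages the middle factors telescope to $\mu^{-2}$. So $|\det D\Phi|=\mu^{-2}\Pi$ at the fixed point, where $\Pi$ is the product in the statement. By homogeneity, $z$ is an eigenvector of $D\Phi$ with eigenvalue $\mu$. The eigenvalues of $DS$ are the other two eigenvalues of $D\Phi$, each divided by $\mu$. Their product is therefore $\mu^{-5}\Pi$.

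\emph{(b)} In the fair game, $(1,4,4)$ is a left eigenvector of $D\Phi_k$ with eigenvalue $1$. Its products with $\bar z$ and with $\partial_\kappa\Phi_k$ are $17$ and $-21$. Differentiating $\Phi(z)=\mu z$ and applying this vector gives $\partial_\kappa\mu=-63/17$.

\emph{(c)} Let $P$ exchange $z_2$ and $z_3$. Equations \eqref{eq:stage} and \eqref{eq:time} are unchanged by the substitution
\[
z\to Pz',\qquad z'\to Pz,\qquad \alpha\leftrightarrow\beta,\qquad v_1\leftrightarrow w_2,\qquad v_2\leftrightarrow w_1 .
\]
At $\kappa=0$, it turns stage $k$ of $a$ into stage $2-k$ of $a'$. The map for $a'$ is therefore $P\Phi^{-1}P$. Since $P\bar z=\bar z$, uniqueness of the fixed point gives (c).

\emph{(d)} Suppose $\mu(a,0)=1$, so that the stage data have period three. Let $b_j$ be the value of a player's coordinate $j$ at the moment when its other two coordinates vanish. Thus $b_{k+2}$ is the value of $z_1$ in stage $k$. Let $s_{ij}$ be the parameter ($\alpha$ or $\beta$) of the player who plays $i$ against $j$. Below, $i,j,l$ are distinct.

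Applying \eqref{eq:stage} to two consecutive stages gives $b_j=(1-a_l)s_{il}-a_ls_{ij}$. Solving these equations in pairs gives
\[
s_{ij}=\frac{a_jb_j+(1-a_l)b_l}{a_i}.
\]
Condition \eqref{eq:time} then reads
\begin{equation}\label{eq:cubics}
T_{ij}=T_{ji},\qquad\text{where}\quad T_{ij}=(1-a_j)\,s_{ij}^2\,(3b_j+2a_ls_{ij}).
\end{equation}
These are three homogeneous cubic equations in $b\ne0$, so their resultant vanishes at $a$. The resultant is a rational function on the plane $\sum a_i=1$, regular where $a_0a_1a_2\ne0$. It suffices to show that it is not identically zero.

Suppose it is. Then \eqref{eq:cubics} has a nonzero complex solution at $a=(1-\epsilon^3,\,2+\epsilon^3,\,-2)$ for every small $\epsilon>0$. Normalize it by $\max\{|\epsilon b_0|,|b_1|,|b_2|\}=1$. Along a subsequence, $(\epsilon b_0,b_1,b_2)$ converges to some $(b_*,b_1,b_2)\ne0$, and
\begin{align*}
T_{12}&\to3b_2^3, & T_{21}&\to-b_1^3,\\
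T_{01}&\to(2b_1+3b_2)^2(5b_1+12b_2), & T_{10}&\to b_*^3/4,\\
T_{02}&\to-3(b_1+2b_2)^2(4b_1+5b_2), & T_{20}&\to b_*^3/4 .
\end{align*}
So $(b_1,b_2)$ is a common root of the two forms
\[
b_1^3+3b_2^3\qquad\text{and}\qquad(2b_1+3b_2)^2(5b_1+12b_2)+3(b_1+2b_2)^2(4b_1+5b_2).
\]
The first is irreducible over $\mathbb Q$. The second is not a multiple of it, since its coefficients of $b_1^3$ and $b_2^3$ are $32$ and $168$. Hence $b_1=b_2=0$, and then $b_*=0$. This is a contradiction.
\end{proof}

We now fix a compact neighborhood $U$ of $\bar z$ in the plane $z_1=1$, a number $0<\bar\kappa\le1/10$, and a neighborhood $\mathcal A$ of $\bar a$ that is invariant under $a\mapsto a'$. We choose them so that for all $a\in\mathcal A$ and $\kappa\in[0,\bar\kappa]$:
\begin{itemize}
\item the three stages are defined on $U$;
\item Lemma \ref{lem:ray} applies, with $z(a,\kappa)$ in the interior of $U$;
\item $0.3\le a_k\le0.35$ for all $k$, and $\mu(a,\bar\kappa)<1$.
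\end{itemize}
The last requirement can be met by part (b).

\subsection{Tracking the limit system}
We say that the true dynamics is \emph{at a gate}, with the first player as winner, if $|\theta_0-\theta_1|<13$. In that case write $(X_2,Y_0,Y_1)=c\,z$ with $z_1=1$. We call $cz$ the \emph{data}, $z$ the \emph{shape} and
\[
N=\min\{\eta_1,\eta_2\}\,c^3
\]
the \emph{size} of the gate. Gates with the second player as winner are defined symmetrically.

\begin{lemma}\label{lem:track}
Fix $a\in\mathcal A$. There is a constant $C$ such that for every $\epsilon>0$ the following holds when $N_0$ is large enough and $\eps_0$ is small enough. Assume \eqref{eq:admissible}. Suppose a trajectory is at a gate with data $cz$, where
\[
z\in U,\qquad N\ge N_0,\qquad \kappa:=\tau\log N\le\bar\kappa .
\]
Then within time $Cc^3$ it is at a gate with the other player as winner and data $cz'$, where $\|z'-\Phi(z)\|\le\epsilon$. Here $\Phi$ is taken with the parameter $\kappa$. During this passage:
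\begin{enumerate}
\item[(i)] at every time and every evaluation point, at least one strategy is within $1/10$ of a vertex;
\item[(ii)] for each of the three stages, both strategies stay within $1/10$ of that stage's vertices on a time interval of length at least $c^3/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the conclusions along a subsequence of any sequence of instances in which $\eps_0\to0$, $N\to\infty$, and $z$ and $\kappa$ converge. We treat the discrete methods. For the flow, replace increments by derivatives and put $m_i=1$.

\emph{Compactness.} Let the first player be the winner, and put $\xi=X/c$ and $\zeta=Y/c$. By \eqref{eq:coords}, both $\xi_0\xi_1\xi_2$ and $\zeta_0\zeta_1\zeta_2$ are at most $1/N$ at all times. Initially $\xi_0/\xi_1$ is bounded above and below, so $\xi\to(0,0,1)$ and $\zeta\to(z_2,z_3,0)$. Stop the trajectory if it leaves a fixed ball that contains the three-stage path of \eqref{eq:limit} in its interior.

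By \eqref{eq:admissible}, $\tau\log(\eta_kc^3)\to\kappa$ for both players. Hence \eqref{eq:coords} gives
\begin{equation}\label{eq:entropy}
0\le-\tau\log\hat x_i=\kappa+\tau\log\big(\xi_iQ(\xi)\big)+o(1)\le\kappa+o(1),
\end{equation}
so $\hat d$ is bounded. Give step $t$ the artificial duration
\[
\delta_t=\frac1{c^3}\Big(\frac1{Q(\xi)}+\frac1{Q(\zeta)}\Big).
\]
The AM--GM inequality gives $Q(\xi)\ge3(\eta_1c^3)^{-2/3}\ge3/c^2$, so $\delta_t\le1/c\to0$. In each instance $\delta_t$ is bounded below until the trajectory stops. Equation \eqref{eq:step} becomes
\begin{equation}\label{eq:artificial}
\xi_i^{t+1}-\xi_i^t=\delta_t\,m_i\hat d_i\,\frac{Q(\zeta)}{Q(\xi)+Q(\zeta)} .
\end{equation}
The linear interpolations in artificial time are thus uniformly Lipschitz. A subsequence converges locally uniformly to a curve on which $\xi_0\xi_1\xi_2=\zeta_0\zeta_1\zeta_2=0$. Along this curve, true time divided by $c^3$ advances at the rate $Q(\xi)Q(\zeta)/(Q(\xi)+Q(\zeta))$. We now identify the curve.

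\emph{Inside a stage.} Suppose $\xi_i$ and $\zeta_j$ are the only zeros of the limit curve at some artificial time. On an interval around that time, \eqref{eq:coords} shows that $x$ and $y$ tend uniformly to the vertices $i$ and $j$. So do the evaluation points. Hence $m_l\to1$, and \eqref{eq:entropy} gives $\hat d_l\to A_{lj}-A_{ij}-\kappa$ for $l\ne i$. The limit curve therefore solves \eqref{eq:limit} in rescaled true time. The players' two path parameters have artificial-time derivatives that sum to one, so each stage lasts a finite artificial time.

\emph{At a switch.} Suppose the limit curve is at the start of stage $k$. Say $\xi_k=\xi_{k+1}=0<\xi_{k+2}$, and $\zeta_{k+2}$ is the only zero of $\zeta$. On an interval around that time, $\hat y$ tends to the vertex $k+2$. Also $\hat x_{k+2}\to0$, because
\[
x_{k+2}=\frac{\xi_k\xi_{k+1}}{Q(\xi)}\le\frac{\min\{\xi_k,\xi_{k+1}\}}{\xi_{k+2}}\to0 .
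\]
Put $G=\hat u_{k+1}-\hat u_k$. By \eqref{eq:entropy}, $G\ge1-a_{k+2}-\kappa-o(1)\ge\frac12$. Moreover,
\[
\hat d_{k+1}=\hat x_kG+o(1),\qquad \hat d_k=-\hat x_{k+1}G+o(1).
\]
Thus $m_{k+1}\hat d_{k+1}-m_k\hat d_k\ge\frac12e^{-18}-o(1)$. Since $Q(\zeta)$ is bounded below, \eqref{eq:artificial} shows that $\xi_{k+1}-\xi_k$ increases at a rate bounded below. The limit curve therefore leaves the switch immediately, with $\xi_k=0<\xi_{k+1}$.

\emph{Conclusion.} The limit curve is the three-stage path, and it passes through the third switch. In particular, the trajectories do not stop before that point. At the third switch $\zeta_1-\zeta_0$ changes sign. So $\phi_0-\phi_1$ changes sign at a step whose artificial time converges to that of the switch. At this step $|\phi_0-\phi_1|<12$ by \eqref{eq:stepbound}. This is the required gate, and its data divided by $c$ converge to $\Phi(z)$.

At every point of the path, at least one player has two positive coordinates. By compactness of the path and \eqref{eq:coords}, this gives (i). The stage durations are bounded above and below on $U\times[0,\bar\kappa]$. This gives the time bound and, using the middle half of each stage, (ii).
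\end{proof}

\subsection{The trapping set}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:ray}(c) and (d), for almost every $a\in\mathcal A$ either $a$ or $a'$ has multiplier greater than $1$ at $\kappa=0$. Fix that game, and write $\mu(\kappa)$ and $z(\kappa)$.

\emph{The range of $\kappa$.} Let $\kappa_0=\inf\{\kappa\ge0:\mu(\kappa)<1\}$, so that $0<\kappa_0<\bar\kappa$. On $[0,\kappa_0]$ the squared modulus in Lemma \ref{lem:ray}(a) is less than $1$. At $\kappa=0$ this holds because $\mu>1$. Elsewhere it holds because $\mu\ge1$ and $\kappa>0$. By continuity, there is $\kappa_1\in(\kappa_0,\bar\kappa)$ such that $\mu(\kappa_1)<1$ and the modulus is less than $1$ on all of $[0,\kappa_1]$.

\emph{The range of shapes.} A real $2\times2$ matrix with non-real eigenvalues is a multiple of a rotation for some inner product, which can be chosen to depend continuously on the matrix. Let $|\cdot|_\kappa$ be the resulting norm for $DS$ at $z(\kappa)$. By compactness there are $r,\delta>0$ such that, whenever $\kappa\in[0,\kappa_1]$ and $|z-z(\kappa)|_\kappa\le r$, we have $z\in U$ and
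\begin{equation}\label{eq:trap}
\begin{gathered}
|S(z)-z(\kappa)|_\kappa\le r-\delta,\\
\Phi(z)_1\ge1+2\delta\ \text{ if }\kappa\le\delta,\qquad
\Phi(z)_1\le1-2\delta\ \text{ if }\kappa\ge\kappa_1-\delta .
\end{gathered}
\end{equation}

\emph{Invariance.} Let $\mathcal G$ be the set of gates with
\[
N>N_0,\qquad \kappa=\tau\log N<\kappa_1,\qquad |z-z(\kappa)|_\kappa<r .
\]
In Lemma \ref{lem:track}, first choose $\epsilon$ much smaller than $\delta$, then $N_0$, and then $\eps_0$. Each passage multiplies $N$ by a factor in $[1/K,K]$, for a constant $K>2$ that depends only on the game. So it changes $\kappa$ by at most $\eps_0\log K$. If $\eps_0$ is small enough, a gate in $\mathcal G$ is followed by another gate in $\mathcal G$:
\begin{itemize}
\item If $N\le KN_0$, then $\kappa\le\eps_0\log(KN_0)\le\delta$, and $N$ increases. So $N$ stays above $N_0$.
\item If $\kappa\ge\kappa_1-\delta$, then $N$ decreases. So $\kappa$ stays below $\kappa_1$.
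\item The margin $\delta$ in the first line of \eqref{eq:trap} absorbs the tracking error and the change in $\kappa$. So the shape condition is preserved.
\end{itemize}

The set $\mathcal G$ is open. After decreasing $\eps_0$, it contains the nonempty open set of gates with $N_0<N<2N_0$ and $|z-z(0)|_0<r/2$. If $\eta_1=\eta_2$ and the first player is the winner, then
\[
N=e^{-3\theta_2},\qquad z=(1,e^{\theta_2-\phi_0},e^{\theta_2-\phi_1}).
\]
In that case the smaller set does not depend on $\tau$, $B$, the step size or the method.

\emph{Part (a).} A trajectory starting in $\mathcal G$ is an infinite succession of passages, whose durations are bounded below. Both terms of the gap, $\max_j(A^\top x)_j$ and $-\min_i(Ay)_i$, are nonnegative because the game has value zero. By Lemma \ref{lem:track}(i), one of them is always at least $0.3-0.035>1/4$. By (ii), each player comes within $1/10$ of every vertex in any two consecutive passages. So neither strategy converges.

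\emph{Part (b).} If $\tau=0$, then $\kappa=0$ at every gate, and $c$ grows by a factor of at least $1+\delta$ in each passage. The total time elapsed by the end of a passage is therefore $O(c^3)$. The intervals in (ii) then make up a fixed fraction of the elapsed time. If a player's time average converged, its averages over these intervals would have the same limit. That limit would be within $1/10$ of all three vertices, which is impossible.
\end{proof}

\section{Timescale Separation}

\begin{tcolorbox}
Entropy confines the logits to a compact set, whatever the opponent does. On that set we use a two-timescale potential of the kind introduced by Yang, Kiyavash and He \cite{YKH20}.
\end{tcolorbox}

\begin{proof}[Proof of Theorem \ref{th:ratio}]
Assume $\sum\theta_i=\sum\phi_j=0$, so that $Z_2\ge m$. If $\phi_j\le-3/\tau$, then
\[
d_j'\le2+\tau\log y_j+\tau\log m\le2+\tau\phi_j\le-1,
\]
and so $\dot\phi_j\ge\eta_2y_j$. Hence all the $\phi_j$ are bounded below, and since they sum to zero they are bounded. The same holds for $\theta$. It follows that $y_j$ is bounded below, so after a finite time $\phi_j\ge-3/\tau$ for all $j$. From then on,
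\[
y_j\ge b:=e^{-3m/\tau}/m .
\]

Let $y^*=y^*(x)$ maximize $L_\tau(x,\cdot)$, and put $E=2L_\tau(x,y^*)-L_\tau(x,y)$. The $\theta$-gradient of $L_\tau(x,y^*(x))$ is $\nabla_\theta\ell+w$, where
\[
w_i=x_i(v_i-\ip xv),\qquad v=A(y^*-y).
\]
Thus $\|w\|^2\le\sum_ix_i(v_i-\ip xv)^2\le\|v\|_\infty^2\le\|y^*-y\|_1^2$.

Up to a constant vector, $d'$ equals $\tau\log(y/y^*)$. Pinsker's inequality gives $\tau\|y-y^*\|_1^2\le\ip{y-y^*}{d'}$, so
\[
\|y-y^*\|_1\le\frac{\|d'\|_\infty}\tau\le\frac{\|\nabla_\phi\ell\|}{\tau b}.
\]
Since $\eta_2\ge4\eta_1/(\tau b)^2$,
\begin{align*}
\dot E&=-\eta_1\ip{\nabla_\theta\ell+2w}{\nabla_\theta\ell}-\eta_2\|\nabla_\phi\ell\|^2\\
&\le-\frac{\eta_1}2\|\nabla_\theta\ell\|^2+2\eta_1\|w\|^2-\eta_2\|\nabla_\phi\ell\|^2
\le-\frac{\eta_1}2\|\nabla_\theta\ell\|^2-\frac{\eta_2}2\|\nabla_\phi\ell\|^2 .
\end{align*}
By LaSalle's principle, every limit point has $d=0$ and $d'=0$. These equations characterize $(p,q)$.
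\end{proof}

\section{Synchronized Players}

\begin{tcolorbox}
When the clocks agree, the interaction terms of Lemma \ref{lem:clock} cancel. For a tabular player, $H_1$ equals $\sum_ip_ie^{-\theta_i}$ plus a conserved quantity. We use this explicit form in discrete time.
\end{tcolorbox}

\begin{proof}[Proof of Theorem \ref{th:flow}]
By Lemma \ref{lem:clock} and convexity-concavity,
\[
\dot H_1+\dot H_2=\lambda\big(\ip{p-x}{\nabla_xL}+\ip{y-q}{\nabla_yL}\big)\le\lambda\big(L(p,y)-L(x,q)\big)\le0 .
\]
By strictness, the last inequality is an equality only at $(x,y)=(p,q)$. The sublevel sets of $H_1+H_2$ are compact, so LaSalle's principle applies in the coordinates $s$ and gives convergence.

In self-play with learning rate $\eta$, uniqueness of solutions gives $\theta(t)=\phi(t)$. Hence $Z_1=Z_2$, and the trajectory is the one obtained with $\lambda=2\eta/(Z_1+Z_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:discrete}]
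Divide the objective by $M$ and multiply the step size by $M$. We may then assume $\tau\log(n+m)\le1$ and $\eta\le\tau/48$. Put
\[
V_1=\sum_ip_ie^{-\theta_i},\qquad V_2=\sum_jq_je^{-\phi_j},\qquad J_1=J(x,p),\qquad J_2=J(y,q).
\]
As in \eqref{eq:stepbound}, $|x_id_i|\le2+\tau\Ent(x)\le3$. Using $e^h\le1+h+h^2$ for $|h|\le1$, and $e^{-\theta_i}=1/(Z_1x_i)$, we obtain
\[
V_1^{t+1}-V_1^t\le\frac{\eta_1}{Z_1}\Big(\ip pd+\eta\sum_ip_ix_id_i^2\Big).
\]
Since $Aq+\tau\log p$ is a constant vector,
\[
d_i=\big[(A(y-q))_i-x^\top A(y-q)\big]+\tau\log\frac{x_i}{p_i}-\tau\KL(x\|p).
\]
Therefore
\begin{equation}\label{eq:drift}
\ip pd=-(x-p)^\top A(y-q)-\tau J_1 .
\end{equation}

We bound the three terms of $d_i$ in turn.
\begin{itemize}
\item The square of the bracket is at most $4\|y-q\|_1^2\le4J_2$.
\item By the logarithmic mean inequality, $\sum_ip_ix_i\log^2(x_i/p_i)\le\|x-p\|^2\le J_1$.
\item Since $p_i\ge e^{-2/\tau}/n$, we have $\tau\KL(x\|p)\le3$. As $\tau\le1$, this gives $\tau^2\KL(x\|p)^2\le3J_1$.
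\end{itemize}
Hence $\sum_ip_ix_id_i^2\le12(J_1+J_2)$. The second player satisfies the same bounds, with the opposite sign on the bilinear term in \eqref{eq:drift}. Since $\eta_1/Z_1=\eta_2/Z_2$, the sum $V=V_1+V_2$ satisfies
\begin{equation}\label{eq:descent}
V^{t+1}-V^t\le-\frac{\eta\tau}{2\max\{Z_1,Z_2\}}\,(J_1+J_2).
\end{equation}

On the affine space where $\sum\theta_i$ and $\sum\phi_j$ are fixed, $V$ has compact sublevel sets. By AM--GM, its unique minimizer there is the point with output $(p,q)$. On the initial sublevel set, $Z_1$ and $Z_2$ are bounded and the logits are Lipschitz functions of the strategies. Taylor's theorem and Pinsker's inequality then give $V-V_{\min}\le C(J_1+J_2)$. By \eqref{eq:descent}, $V-V_{\min}$ decays geometrically. Applying \eqref{eq:descent} once more shows that $J_1+J_2$ does too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reinforce}]
By symmetry, $p=q$. Write the update as $\theta^{t+1}_k=\theta^t_k-h_k$, and put $r=R_t+\tau\log x_i$. Then
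\[
\sum_kh_k=0,\qquad |h_k|\le\eta_t|r|,\qquad \E_th_k=\eta_tx_kd_k .
\]
For large $t$ we have $\eta_t\le1$ and $\eta_t\tau\le\frac12$. Hence
\[
\E_t\big[r^2e^{\eta_t|r|}\big]\le C'\sum_ix_i^{1/2}(1+\log^2x_i)\le C,
\]
uniformly in $x$. Apply $e^h\le1+h+h^2e^{|h|}$ to each term of $V_1$. In \eqref{eq:drift} the bilinear term vanishes, because $y=x$ and $A$ is antisymmetric. We obtain
\[
\E_tV_1^{t+1}\le(1+C\eta_t^2)\,V_1^t-\frac{\eta_t\tau}{Z_1}J(x^t,p).
\]
By the Robbins--Siegmund theorem, almost surely $V_1^t$ converges and $\sum_t\eta_tJ(x^t,p)/Z_1<\infty$. The first conclusion bounds the logits, and hence $Z_1$. The second then gives $\liminf J(x^t,p)=0$. So the limit of $V_1^t$ is the minimum of $V_1$ on the affine space of fixed logit sum, and $x^t\to p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gan}]
For the discriminator we use the function of \cite{FVP21},
\[
H_D=\sum_i\int_{1/2}^{D_i}\frac{r-1/2}{r^2(1-r)^2}\,dr .
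\]
It has compact sublevel sets in $(0,1)^n$ and satisfies $\dot H_D=\ip{D-\frac12\mathbf1}{\nabla_DL}$. By Lemma \ref{lem:clock} and convexity-concavity,
\[
\dot H_1+\dot H_D\le L(p,D)-L(x,\tfrac12\mathbf1)=\sum_ip_i\log\big(4D_i(1-D_i)\big)\le0 .
\]
On an invariant set where this derivative vanishes, $D=\frac12\mathbf1$. There $0=\dot\phi_i=(p_i-x_i)/2$, so $x=p$. LaSalle's principle completes the proof.
\end{proof}

\begin{thebibliography}{WLZL21}
\small
\bibitem[A+21]{Azu21} S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. \emph{ICML}, 2021.
\bibitem[CLO05]{CLO05} D. Cox, J. Little, D. O'Shea. \emph{Using Algebraic Geometry}, 2nd ed. Springer, 2005.
\bibitem[CWC21]{CWC21} S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. \emph{NeurIPS}, 2021.
\bibitem[FVP21]{FVP21} L. Flokas, E. V. Vlatakis-Gkaragkounis, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248, 2021.
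\bibitem[G+14]{Goo14} I. Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.
\bibitem[GH95]{GH95} A. Gaunersdorfer, J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. \emph{Games and Economic Behavior} 11, 1995.
\bibitem[H+20]{Hen20} D. Hennes et al. Neural replicator dynamics: Multiagent learning via hedging policy gradients. \emph{AAMAS}, 2020.
\bibitem[Kha02]{Kha02} H. Khalil. \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem[Kor76]{Kor76} G. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.
\bibitem[KWR24]{KWR24} A. S. Kainth, T.-K. L. Wong, F. Rudzicz. Conformal mirror descent with logarithmic divergences. \emph{Information Geometry}, 2024.
\bibitem[M+24]{Mun24} R. Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Mou26]{Mou26} J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.
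\bibitem[MSGP22]{MSGP22} A. Mladenovic, I. Sakos, G. Gidel, G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. \emph{ICLR}, 2022.
\bibitem[MXSS20]{MXSS20} J. Mei, C. Xiao, C. Szepesv\'ari, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. \emph{ICML}, 2020.
\bibitem[Pop80]{Pop80} L. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes} 28, 1980.
\bibitem[PV25]{PV25} D. Patel, E. V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization \& dynamics. arXiv:2512.00389, 2025.
\bibitem[PW20]{PW20} S. Pal, T.-K. L. Wong. Multiplicative Schr\"odinger problem and the Dirichlet transport. \emph{Probability Theory and Related Fields} 178, 2020.
\bibitem[RS71]{RS71} H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
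\bibitem[Sha64]{Sha64} L. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, 1964.
\bibitem[SVMP23]{SVMP23} I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. \emph{NeurIPS}, 2023.
\bibitem[T+25]{Tia25} D. Tiapkin et al. Proximal point Nash learning from human feedback. arXiv:2505.19731.
\bibitem[Wil92]{Wil92} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning} 8, 1992.
\bibitem[WLZL21]{WLZL21} C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. \emph{ICLR}, 2021.
\bibitem[YKH20]{YKH20} J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.
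\bibitem[ZDR22]{ZDR22} S. Zeng, T. Doan, J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
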